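# Sum-networks: Shared Entanglement Limits the Dependency on the Characteristic to a Factor of Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sum-network every terminal wants the sum of all the source messages. The capacity is known to depend on the characteristic of the field, and the ratio between two characteristics can be arbitrarily large. We ask whether this remains so when the nodes share entanglement in advance, the links stay classical, and the error probability is required to vanish. We show that it does not. With multipartite entanglement, the capacities of any sum-network over any two finite fields differ by a factor of at most four. The factor tends to one, uniformly over all networks, as both characteristics grow. When only the sources are entangled, it cannot always be taken equal to one. We draw two consequences. The largest factor by which entanglement can increase the capacity of a sum-network with $m$ sources is $\Theta(m)$. For multiple-unicast networks with at most $N$ noiseless classical links, the largest such factor is $N^{\Theta(1)}$.

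## I. Introduction

Network coding began with the theorem that a single source can multicast at the min-cut rate [1]. The alphabet plays no role in this capacity. With several sources the alphabet starts to matter. Dougherty, Freiling and Zeger [2] combined a network that prefers characteristic two with one that prefers odd characteristic, and so proved that linear codes are insufficient.

In a sum-network [3], [4] the field is part of the demand, and even non-linear codes cannot escape its characteristic. Rai and Dey [4] showed that rate one can be made linearly achievable on any prescribed finite or co-finite set of characteristics. Das and Rai [5] proved the same for every rational capacity $k/n$. Tripathy and Ramamoorthy [6] gave sum-networks with rate one in one characteristic and capacity close to zero in another. A code for a sum-network must therefore be designed for its field, and a network that suits one field may be nearly useless for another.

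In this paper we ask how much of this dependency is forced by the network itself. We keep all messages and links classical, but allow the nodes to share entanglement before the messages are generated.

Entanglement does not raise the Shannon capacity of a single classical link. It can help on multiple access channels [7], by an unbounded factor when the transmitters have causal state information [8]. Non-signalling correlations give large gains on broadcast channels [9]. Summation with entangled transmitters has been studied over quantum links [10]. For networks of noiseless links, Leung, Oppenheim and Winter [11, Secs. III and IV-D] left open whether the classical outer bounds for multiple unicast survive when the nodes share EPR pairs.

We prove the following. All capacities, classical and assisted, are defined with vanishing error.

1. The assisted capacities of a sum-network over any two non-trivial finite abelian groups are within a factor of four. For fields of characteristics $p$ and $q$, each is at least $1-3/\ln\min(p,q)$ times the other. The change of alphabet uses only GHZ states shared by the sources (Theorem 2).
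2. If only the sources are entangled, some dependency remains. One network has capacity $1$ in characteristic two and at most $36/37$ in every odd characteristic (Theorem 3).
3. For every $m\ge5$, entanglement multiplies the capacity of some sum-network with $m$ sources by at least $m/128$, over every field. It never multiplies it by more than $m$ (Theorem 4).
4. There are a constant $c>0$ and arbitrarily large multiple-unicast networks, with $N$ edges, whose classical capacity is at most $N^{-c}$ and whose assisted capacity is $1$. EPR pairs between adjacent nodes suffice (Theorem 5).

We know of no earlier bound like the first, and of no earlier gain for noiseless multiple-unicast networks that is polynomial in their size.

Several of our tools are borrowed. Accumulating a sum in the phase of a GHZ state goes back to [12], [13]. It underlies the equivalence of different modular gates in shallow quantum circuits [14] and the parity bending problem [15], which are the closest precedents for Theorem 2. We add a conversion at constant rate, uniformly in both alphabets and in the number of parties. It uses random homomorphisms as in [16], [17]. Measuring twice to extract a classical description is a standard device [18]. The star-shaped terminals below are the terminals $t_i$ of the first network in [5], and opposing two characteristics is the idea of [2]. Gaps were amplified by products in [19], and with graphs of large girth in [20].

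Section II gives the definitions. Sections III to VI prove the four results in the order listed. Section VII concludes the paper.

## II. Preliminaries

A network is a finite directed acyclic graph, with parallel edges allowed. Sources have no incoming edges and terminals have no outgoing edges. The alphabet is a non-trivial finite abelian group $G$, such as the additive group of a finite field.

In an $(r,l)$ code the sources generate independent uniform messages $X_j\in G^r$, and each edge carries an element of $G^l$. In a *sum-network* every terminal demands $\sum_jX_j$. In a *multiple-unicast network* sources and terminals are paired, and each terminal demands the message of its own source. We write $X_A=(X_j)_{j\in A}$, $\sigma_A=\sum_{j\in A}X_j$ and $[m]=\{1,\dots,m\}$.

We consider three classes of codes.

- In a *classical* code each node computes its outputs from its inputs.
- In an *assisted* code each node also holds part of a finite-dimensional quantum state that is independent of the messages. It makes a measurement determined by its inputs, and the outcome determines its outputs.
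- A *source-assisted* code is an assisted code in which only the sources hold quantum systems.

All three classes may use randomness shared by all nodes. By averaging, it can be fixed without increasing the error probability, which is the probability that some terminal is wrong.

A rate $R$ is achievable if there are $(r,l)$ codes with $l\to\infty$, $r/l\to R$ and error probability tending to zero. The suprema of the achievable rates for classical, source-assisted and assisted codes are denoted by $C_G$, $C^s_G$ and $C^*_G$. Entropies and $\log$ are to base $|G|$.

We use three standard facts.

- **(F1)** If $U_1,\dots,U_k$ are independent, then $\sum_iI(U_i;Y)\le I(U_1,\dots,U_k;Y)$.
- **(F2)** If $Y_1,\dots,Y_k$ are independent given $U$, then $I(U;Y_1,\dots,Y_k)\le\sum_iI(U;Y_i)$.
- **(F3)** The joint law of the outcomes of some measurements does not depend on the choice of measurements made on other systems, or made later.

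**Lemma 1.** *Consider a sum-network or a multiple-unicast network with $m$ sources. Let $\mu$ be the least min-cut between a terminal and a source that occurs in its demand. Then*
$$\mu/m\le C_G\le C_G^s\le C_G^*\le\mu .$$

*Proof.* For the first inequality, let the sources take turns to multicast their messages [1]. The next two are immediate.

For the last, take a set of nodes that contains a source $s$, omits a terminal $t$ whose demand involves $s$, and has $\mu$ outgoing edges. Replace the symbols on these edges by uniformly random guesses. By (F3), the output of $t$ and the other messages are now jointly independent of the message of $s$. So $t$ is right with probability $|G|^{-r}$.

If the original code has error probability $\epsilon$, then with probability at least $(1-\epsilon)|G|^{-\mu l}$ the guesses equal the symbols sent and $t$ is right. Hence $r\le\mu l-\log(1-\epsilon)$. ∎

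## III. A Code for Any Alphabet from a Code for Any Other Alphabet, at a Constant Loss in Rate

In this section we show that the sources can turn a sum over $G$ into a sum over another group $G'$ without communicating.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ with its uniform probability measure. For an integer $B\ge1$ consider the Fejér kernel
$$\Phi_B(t)=\frac1B\Big|\sum_{h=0}^{B-1}e^{\mathrm iht}\Big|^2=\sum_{|j|<B}\Big(1-\frac{|j|}B\Big)e^{\mathrm ijt}.$$
It is a probability density on $\mathbb T$. Put $\kappa(B)=\int\Phi_B\ln\Phi_B$.

**Claim 1.** *We have $\kappa(B)=2\sum_{j=2}^B1/j-\ln B$. In particular $\kappa(2)=1-\ln2$, and $\kappa(B)>\ln B-0.85$ for all $B$.*

*Proof.* Almost everywhere,
$$\ln\Phi_B(t)=-\ln B+2\ln|1-e^{\mathrm iBt}|-2\ln|1-e^{\mathrm it}|.$$
The function $\ln|1-e^{\mathrm it}|$ has Fourier series $-\sum_{j\ge1}\cos(jt)/j$. Integrate against $\Phi_B$. The middle term gives zero, since $\Phi_B$ has degree $B-1$. The last term gives $2\sum_{j=1}^{B-1}(1-j/B)/j=2\sum_{j=2}^B1/j$. The inequality follows from $\sum_{j=1}^B1/j>\ln B+0.577$. ∎

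A *digit system* for $G'$ consists of homomorphisms $\psi_1,\dots,\psi_k:G'\to\mathbb T$ and positive integers $B_1,\dots,B_k$, called its radices, such that the homomorphisms $\sum_ih_i\psi_i$ with $0\le h_i<B_i$ are distinct. Its *weight* is $\sum_i\kappa(B_i)$.

Whenever $B_1\cdots B_k\le q$, the group $\mathbb Z_q$ has the digit system $\psi_i(y)=2\pi B_1\cdots B_{i-1}y/q$. Digit systems of two groups combine into one for their product, and the weights add.

**Claim 2.** *Let $p$ be the least prime divisor of $|G|$. Suppose that $G'$ has a digit system of weight $w$ with radices at most $p$. Fix $\eta>0$, and let $r\ln|G|\le(w-\eta)n$.*

*Then $m$ parties with inputs $x_j\in G^r$, a GHZ state and shared randomness can produce outputs $y_j\in G'^n$, without communication, with the following property. A decoder that knows only $\sum_jy_j$ and the shared randomness finds $\sum_jx_j$ with probability $1-o(1)$ as $n\to\infty$. The error bound is uniform in $m$ and in the inputs.*

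*Proof.* Let $(\psi_i,B_i)_i$ be the product digit system of $G'^n$, which has weight $nw$. Let $\mathcal D$ be the set of digit strings $h=(h_i)$. The parties share the state
$$|\mathcal D|^{-1/2}\sum_{h\in\mathcal D}|h\rangle^{\otimes m}.$$
The shared randomness consists of uniform homomorphisms $\chi_i:G^r\to\mathbb T$ and uniform angles $\alpha_i\in\mathbb T$, all independent.

Put $\theta_{i1}=\chi_i(x_1)+\alpha_i$, and $\theta_{ij}=\chi_i(x_j)$ for $j>1$. Party $j$ applies the map
$$|h\rangle\mapsto|G'|^{-n/2}\sum_{y_j\in G'^n}\exp\Big(\mathrm i\sum_ih_i\big(\theta_{ij}+\psi_i(y_j)\big)\Big)|y_j\rangle$$
and measures $y_j$. This map is an isometry because distinct characters are orthogonal.

Write $s=\sum_jx_j$, $y=\sum_jy_j$ and $t_i=\chi_i(s)+\alpha_i+\psi_i(y)$. The amplitude of $(y_1,\dots,y_m)$ is
$$|G'|^{-nm/2}\,|\mathcal D|^{-1/2}\sum_{h\in\mathcal D}\exp\Big(\mathrm i\sum_ih_it_i\Big).$$
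There are $|G'|^{n(m-1)}$ tuples with sum $y$, so
$$\Pr(y\mid\chi,\alpha)=|G'|^{-n}\prod_i\Phi_{B_i}(t_i).\tag{1}$$
For fixed $\chi$ and $y$, the map $\alpha\mapsto t$ is a translation. Hence (1) shows that $y$, the $\chi_i$ and the $t_i$ are all independent, and that $t_i$ has density $\Phi_{B_i}$.

For each $s'\in G^r$ the decoder computes
$$L(s')=\prod_i\Phi_{B_i}\big(\chi_i(s')+\alpha_i+\psi_i(y)\big)=\prod_i\Phi_{B_i}\big(t_i+\chi_i(s'-s)\big),$$
and it outputs a maximizer.

The variable $\ln L(s)$ is a sum of $n$ independent, identically distributed terms with mean $w$. Their variance is finite because $\Phi_B\ln^2\Phi_B$ is bounded. So $L(s)>e^{(w-\eta/2)n}$ with probability $1-O(1/n)$.

Now let $s'\ne s$. Each $\chi_i(s'-s)$ is uniform on the subgroup of $\mathbb T$ whose order is the order of $s'-s$. This order is at least $p$, and so exceeds the degree of $\Phi_{B_i}$. The average of $\Phi_{B_i}$ over any coset of the subgroup is therefore $1$, and $\mathbb E L(s')=1$. By Markov's inequality, the probability that some $s'\neq s$ has $L(s')\ge e^{(w-\eta/2)n}$ is at most $|G|^re^{-(w-\eta/2)n}\le e^{-\eta n/2}$. ∎

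**Theorem 2.** *For every sum-network and all non-trivial finite abelian groups $G$ and $G'$,*
$$C_G^s\ge\tfrac14\,C_{G'}^s\qquad\text{and}\qquad C_G^*\ge\tfrac14\,C_{G'}^*.$$
*If $G$ and $G'$ are fields of characteristics $p$ and $q$, the constant $\frac14$ may be replaced by $1-3/\ln\min(p,q)$.*

*Proof.* Let $\rho$ be the constant in question. We may assume $\rho>0$. We first find a digit system for $G'$ that is admissible in Claim 2 and has weight greater than $\rho\ln|G'|$. It is enough to treat a cyclic factor $\mathbb Z_q$.

For $\rho=1/4$, take $k=\lfloor\log_2q\rfloor$ radices equal to $2$. The weight divided by $\ln q$ exceeds $0.44$ for $q=2$ and $0.27$ for $q=3$. For $q\ge4$ it exceeds $0.44\,k/(k+1)>0.29$.

For the second constant, take $k=\lfloor\log_pq\rfloor$ radices equal to $p$ and one equal to $\lfloor q/p^k\rfloor$. Their product lies between $q/2$ and $q$. By Claim 1 the weight exceeds
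$$\ln q-\ln2-0.85(k+1)\ge\Big(1-\frac{0.85}{\ln p}-\frac{1.55}{\ln q}\Big)\ln q>\rho\ln q.$$

Now take a sequence of $(n,l')$ codes over $G'$ that achieves a rate $R>0$. Put
$$r=\Big\lfloor\rho n\frac{\ln|G'|}{\ln|G|}\Big\rfloor,\qquad l=\Big\lceil l'\frac{\ln|G'|}{\ln|G|}\Big\rceil .$$
The sources convert $X_j\in G^r$ into $y_j\in G'^n$ by Claim 2. They then run the given code on the messages $y_j+d_j$, where the $d_j$ are shared, independent and uniform. These messages are independent and uniform, so the given code keeps its error probability. Its edge symbols fit into $G^l$.

Each terminal subtracts $\sum_jd_j$ from its output and applies the decoder of Claim 2. The error probability tends to zero and $r/l\to\rho R$. New entanglement was given only to the sources, so the argument applies to both capacities. ∎

Apart from a relabelling of the edge symbols, the intermediate nodes run the given code unchanged. One design of the interior of the network thus serves every field.

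## IV. A Sum-network Whose Source-Assisted Capacity Still Depends on the Characteristic

In this section we show that, for $C^s$, the constant in Theorem 2 cannot be raised to one.

The sum-network $\mathcal N_1$ has sources $s_0,\dots,s_3$, terminals $t_0,\dots,t_3$, and the following edges.

1. $(s_j,a_j)$ for $0\le j\le3$.
2. $(a_0,u_j)$, $(a_j,u_j)$ and $e_j=(u_j,v_j)$ for $j\in[3]$.
3. $(v_j,t_j)$ and $(v_j,t_0)$ for $j\in[3]$.
4. $(a_i,t_j)$ for distinct $i,j\in[3]$.

Consider a source-assisted $(r,l)$ code with error probability at most $\epsilon=1/320$, and fix its shared randomness. Let $Z_j$ be the symbol on $(s_j,a_j)$. All other symbols and all outputs are functions of $Z=(Z_0,\dots,Z_3)$. By purification and Naimark dilation, we may assume that the sources share a pure state $\psi$, and that source $j$ on input $x_j$ makes a projective measurement $\{P_j^{x_j}(z_j)\}_{z_j}$.

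Call a pair $(x,z)$ *correct* if $z$ makes every terminal output $\sum_jx_j$. The $j$th *list* of $(x,z)$ is the set of values which, put in place of $z_j$, give a correct pair.

With all other coordinates of $x$ and $z$ fixed, the $j$th lists for different values of $x_j$ are disjoint. By (F3), those other coordinates are independent of $X_j$. So the expected size of the $j$th list is at most $|G|^{l-r}$.

Put $D=|G|^{l-r}/\epsilon$. Call $(x,z)$ *good* if it is correct and its four lists have size at most $D$. By Markov's inequality,
$$\Pr\big((X,Z)\text{ is good}\big)\ge1-5\epsilon=63/64.\tag{2}$$
Given $x$ and three coordinates of $z$, at most $D$ values of the fourth give a good pair.

Now consider a different experiment. Each source $j\in[3]$ first measures with an independent uniform dummy input $X_j'$ and obtains $Z_j'$. All four sources then measure with their true inputs $X_j$ and obtain $Z_j$. For $0\le k\le3$, the $k$th *hybrid* is the pair that uses $(X_j,Z_j)$ for $j\le k$ and $(X_j',Z_j')$ for $j>k$. Let $\Omega$ be the event that all four hybrids are good.

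**Claim 3.** $\Pr(\Omega)\ge1/(4D^3)$.

*Proof.* Fix the true and dummy inputs. Let $Q_k$ project onto the good outcomes of the joint measurement whose inputs are those of the $k$th hybrid. By (2), $\mathbb E\|Q_k\psi-\psi\|^2\le1/64$, where the mean is over the inputs. Telescoping gives
$$\|Q_3Q_2Q_1Q_0\psi-\psi\|\le\sum_k\|Q_k\psi-\psi\|.$$
The right side has mean at most $1/2$, so $\mathbb E\|Q_3Q_2Q_1Q_0\psi\|^2\ge1/4$.

Projectors from the same measurement are orthogonal. Therefore
$$Q_3Q_2Q_1Q_0\psi=\sum_{(z,z')\in\Omega}\phi(z,z'),\qquad\phi(z,z')=P_0^{x_0}(z_0)\prod_{j=1}^3P_j^{x_j}(z_j)P_j^{x_j'}(z_j')\,\psi .$$
Here $\|\phi(z,z')\|^2$ is the probability of $(z,z')$ in the experiment. Terms with different $z$ are orthogonal. For a given $z$, hybrids $2,1,0$ leave in turn at most $D$ choices for each of $z_3',z_2',z_1'$. By the Cauchy–Schwarz inequality,
$$\|Q_3Q_2Q_1Q_0\psi\|^2\le D^3\sum_{(z,z')\in\Omega}\|\phi(z,z')\|^2 .$$
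Averaging over the inputs proves the claim. ∎

**Theorem 3.** *The source-assisted capacity of $\mathcal N_1$ is $1$ over fields of characteristic two. It is at most $36/37$ over fields of odd characteristic.*

*Proof.* In characteristic two, sending $X_0+X_j$ on $e_j$ gives rate $1$, which is optimal by Lemma 1.

Let the characteristic be odd. Put $d=\log D$ and $\Delta=-\log\Pr(\Omega)$. Then $d=l-r+O(1)$, and $\Delta\le3d+O(1)$ by Claim 3. Let $\Lambda$ consist of all dummy inputs and dummy outcomes. For $J\subseteq\{0,1,2,3\}$ put $W_J=(X_J,Z_J)$, and put $W=(X,Z)$. All entropies below are computed in the experiment conditioned on $\Omega$.

Before conditioning, $X_{J^c}$ is uniform and independent of $(W_J,\Lambda)$, by (F3). The conditioned law has relative entropy $\Delta$ from the unconditioned one. Data processing and the chain rule for relative entropy give
$$H(X_{J^c}\mid W_J,\Lambda)\ge|J^c|\,r-\Delta.\tag{3}$$
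Given $X$ and $\Lambda$, hybrids $0,1,2,3$ leave in turn at most $D$ choices for each of $Z_0,Z_1,Z_2,Z_3$. So $H(W\mid\Lambda)\le4r+4d$.

Let $|J|=2$. By (3), $H(W_J\mid\Lambda)\le H(W\mid\Lambda)-2r+\Delta$, and the same bound holds for $J^c$. Hence
$$I(W_J;W_{J^c}\mid\Lambda)\le H(W\mid\Lambda)-4r+2\Delta\le4d+2\Delta.\tag{4}$$

Let $Y_j$ be the symbol that $Z$ produces on $e_j$, and take $J=\{0,j\}$. Both $Y_j$ and $X_0+X_j$ are functions of $W_J$. On $\Omega$ the terminal $t_j$ is right, so $X_0+X_j$ is also a function of $(Y_j,W_{J^c})$. By (4),
$$H(X_0+X_j\mid Y_j,\Lambda)=I(X_0+X_j;W_{J^c}\mid Y_j,\Lambda)\le4d+2\Delta .$$

The terminal $t_0$ is right as well, so $(Y_1,Y_2,Y_3)$ determines the total sum. The total sum and the three sums $X_0+X_j$ determine $2X_0$, and hence all of $X$. Using (3) with $J=\emptyset$,
$$4r-\Delta\le H(X\mid\Lambda)\le3l+3(4d+2\Delta).$$
Thus $4r\le3l+33(l-r)+O(1)$, that is, $37r\le36l+O(1)$. ∎

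## V. A Sum-network (with $m$ Sources) Whose Capacity Entanglement Multiplies by Order $m$

In this section we construct a network that is bad for every alphabet classically, and good for every alphabet with entanglement.

Let $m\ge5$ and $a=\lceil m/4\rceil$. A *$k$-star* is a family of $k$ subsets of $[m]$, each of size $a$, that share one element, the centre, and are otherwise disjoint. Since $4(a-1)+1\le m$, $4$-stars exist.

The sum-network $\mathcal N_2$ has sources $s_1,\dots,s_m$ and one terminal for each $k$-star with $k\in\{1,3,4\}$. Its edges are as follows.

1. $e_A=(u_A,v_A)$ for each $A\subseteq[m]$ of size $a$.
2. $(s_j,u_A)$ for $j\in A$.
3. $(v_A,t)$ for each set $A$ in the star of the terminal $t$.
4. $(s_j,t)$ for each $j$ outside the union of the star of $t$.

A star $A_1,\dots,A_k$ with centre $c$ and union $U$ satisfies
$$\sigma_{A_1}+\dots+\sigma_{A_k}-\sigma_U=(k-1)X_c.\tag{5}$$

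**Claim 4.** *For every $G$, the network $\mathcal N_2$ has $C_G\le16/m$.*

*Proof.* Take deterministic codes with vanishing error, and let $Y_A$ be the symbol on $e_A$. For a star with union $U$, the messages outside $U$ are independent of $(\sigma_U,Y_{A_1},\dots,Y_{A_k})$. Fano's inequality at its terminal therefore gives
$$H(\sigma_U\mid Y_{A_1},\dots,Y_{A_k})=o(r).$$

Apply this to a $4$-star, to three of its sets, and to each single set. By (5), its four symbols determine $3X_c$ and $2X_c$, and hence $X_c$, up to entropy $o(r)$. They are independent given $X_c$, so (F2) gives
$$r-o(r)\le\sum_{i=1}^4I(X_c;Y_{A_i}).$$
Average over all ordered $4$-stars. Given $A_i$, the centre is uniform in $A_i$. By (F1), each term has mean at most $l/a$. So $C_G\le4/a\le16/m$. ∎

**Claim 5.** *For every $G$, the network $\mathcal N_2$ has $C_G^s\ge1/8$.*

*Proof.* By (5), sending $\sigma_A$ on $e_A$ serves the terminals with $k\in\{1,3\}$ over $\mathbb Z_2$. It serves those with $k\in\{1,4\}$ over $\mathbb Z_3$. Both codes have rate one at every block length. The proof of Theorem 2 turns each into a source-assisted $(r,4r+O(1))$ code over $G$ for its own terminals, with vanishing error. Run both on the same messages. ∎

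**Theorem 4.** *Every sum-network with $m$ sources has $C_G^*\le m\,C_G$. For every $m\ge5$ there is a sum-network with $m$ sources such that $C_G^s\ge\frac m{128}C_G>0$ for all $G$.*

*Proof.* Combine Lemma 1 with Claims 4 and 5. ∎

## VI. A Multiple-Unicast Network Whose Capacity Entanglement Multiplies by a Power of Its Size

In a multiple-unicast network no sum is demanded, so the converse cannot use a given group structure. In this section we first build a gadget of constant size. With entanglement it passes on its inputs at full rate, while classically it passes on at most three quarters of a link's worth of information. We then iterate it.

The gadget has $M=11782$ inputs, indexed by $[M]$. Each of its outputs is computed from a set of inputs, called its support. There are two kinds of output.

1. $f_A$, with support $A$, for each non-empty $A\subseteq[M]$.
2. $f_{U,A,c}$, with support $A$, for each non-empty $A\subseteq U\subseteq[M]$ and $c\in[3]$.

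Let $\mathcal F$ be the set of outputs. A *pattern* is an ordered partition $(\{w\},Z,K,P_1,P_2,P_3)$ of $[M]$ with
$$|Z|=11,\qquad|K|=55,\qquad|P_1|=|P_2|=|P_3|=3905.$$
Given a pattern, put $A_j=K\cup P_j$ and $U=A_1\cup A_2\cup A_3$. Let $\mathcal B_j$ consist of $f_{A_j}$ and the three outputs $f_{U,A_j,c}$. The pattern defines two *views* of the input $w$:
$$\{f_{[M]},f_Z\}\cup\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3\qquad\text{and}\qquad\{f_{[M]},f_{Z\cup K}\}\cup\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3 .$$
Counted with multiplicity, every input has the same number $T$ of views. We label them by $[T]$.

**Claim 6.** *Let the inputs be $x_v\in\mathbb F_3^r$. Suppose each input node can send one element of $\mathbb F_3^r$ to each output whose support contains it. With GHZ states among the input nodes and shared randomness, outputs in $\mathbb F_3^r$ can be produced so that every input is recovered from each of its views. The error probability is $o(1)$ as $r\to\infty$, uniformly in the inputs.*

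*Proof.* Let $f_A$ carry $\sigma_A=\sum_{v\in A}x_v$. Put $b=\lfloor r\log_23\rfloor$.

For each $U$, the input nodes in $U$ use Claim 2 to convert their inputs into strings $y_v^U\in\mathbb Z_2^{3b}$. This is allowed because $3(1-\ln2)>\ln2$. Split each string into three blocks of $b$ bits. Let $f_{U,A,c}$ carry the binary sum, over $v\in A$, of the $c$th blocks. A block fits into $\mathbb F_3^r$.

In the first view, add the binary outputs for $A_1,A_2,A_3$. Each element of $K$ is counted three times, so the result is $\sum_{v\in U}y_v^U$. This gives $\sigma_U$, and $x_w=\sigma_{[M]}-\sigma_U-\sigma_Z$.

In the second view, $K$ cancels from the ternary sum $\sum_j\sigma_{A_j}$. So $x_w=\sigma_{[M]}-\sigma_{Z\cup K}-\sum_j\sigma_{A_j}$. ∎

The classical bound must allow the outputs to be observed through noise, since they will pass through further gadgets.

**Claim 7.** *There are constants $\lambda_f\ge0$ with $\sum_{f\in\mathcal F}\lambda_f=3/4$ for which the following holds. Let $x_v$ $(v\in[M])$ and $N_f$ $(f\in\mathcal F)$ be independent finite random variables. Let $O_f$ be a function of $N_f$ and of the inputs in the support of $f$, and put $I_f=I(x_{[M]};O_f)$. Then, for a uniformly chosen input $w$ and a uniformly chosen view $\mathcal V$ of $w$,*
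$$\mathbb E\,I\big(x_w;(O_f)_{f\in\mathcal V}\big)\le\sum_f\lambda_fI_f .$$

*Proof.* Fix a pattern. Write $E,R,R'$ for the observations of $f_{[M]},f_Z,f_{Z\cup K}$. Write $B_j$ for the observations of $\mathcal B_j$. Put $B=(B_1,B_2,B_3)$, $Q=(x_w,E,B)$ and $I_0=I(x_{[M]};E)$.

By the chain rule, $I(x_w;E,B,R)\le I(x_w;E,B)+I(R;Q)$, and likewise for $R'$. Moreover
$$I(R;Q)+I(R';Q)\le I(R;R')+I(R,R';Q)\le I(x_Z;R')+I(x_{Z\cup K};Q),$$
where the second step is data processing. The variables $x_Z$, $x_w$ and $(x_K,B)$ are independent, and $E$ is independent of $B$ given $x_{[M]}$. Hence
$$I(x_{Z\cup K};Q)=I(x_K;B)+I(x_{Z\cup K};E\mid x_w,B)\le I(x_K;B)+I_0 .$$
The $B_j$ are independent given $x_K$. By (F2), the mean information in the two views of the pattern is therefore at most
$$I(x_w;E,B)+\frac12\Big(I_0+I(x_Z;R')+\sum_{j=1}^3I(x_K;B_j)\Big).\tag{6}$$

We average the terms of (6) over a uniform pattern.

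- We have $I(x_w;E,B)\le I(x_w;E\mid x_U)$. Given $U$, the element $w$ is uniform among the $12$ elements outside $U$. By (F1) the mean is at most $I_0/12$.
- Given $Z\cup K$, the set $Z$ is distributed as one block of a random partition of $Z\cup K$ into $6$ equal blocks. By (F1) the mean of $I(x_Z;R')$ is at most $\frac16\,\mathbb E I_{f_{Z\cup K}}$.
- Given $(U,A_j)$, which determines $\mathcal B_j$, the set $K$ is distributed as one block of a random partition of $A_j$ into $72$ equal blocks. By (F1) and then (F2), the mean of $I(x_K;B_j)$ is at most $\frac1{72}\,\mathbb E\sum_{f\in\mathcal B_j}I_f$.

The resulting bound is a fixed non-negative combination of the $I_f$. Its coefficients sum to
$$\frac1{12}+\frac12\Big(1+\frac16+\frac{12}{72}\Big)=\frac34 .\qquad∎$$

We now arrange gadgets in $n$ levels. Define a bipartite graph $\Gamma_0$ whose vertices are called *links* and *gadgets*.

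- The links of level $i$, for $0\le i\le n$, are the elements of $\mathcal F^i\times[M]^{n-i}$.
- The gadgets of level $i$, for $1\le i\le n$, are the pairs $(\varphi,u)\in\mathcal F^{i-1}\times[M]^{n-i}$.
- The gadget $(\varphi,u)$ is adjacent to its inputs $(\varphi,v,u)$, $v\in[M]$, and to its outputs $(\varphi,f,u)$, $f\in\mathcal F$.

The *type* of a vertex is its initial string of elements of $\mathcal F$. The graph $\Gamma_0$ has maximum degree $d=M+|\mathcal F|$ and at most $(2n+1)d^n$ vertices.

To obtain the independence needed in Claim 7, we remove short cycles. Erdős and Sachs [21] proved that for all $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ with at most $4d^g$ vertices. Let $\Gamma_1$ be the bipartite double cover of such a graph, with $g=8n+1$. By König's theorem, both $\Gamma_0$ and $\Gamma_1$ have proper edge colourings with $d$ colours.

Define $\Gamma$ on the product of their vertex sets. Join $(a,\xi)$ to $(a',\xi')$ when $aa'$ and $\xi\xi'$ are edges of the same colour. Then $\Gamma$ is a covering of $\Gamma_0$, so its vertices inherit levels, types, inputs and outputs. A cycle in $\Gamma$ projects to a closed non-backtracking walk in $\Gamma_1$. Hence $\Gamma$ has girth greater than $8n$. From now on, links and gadgets are those of $\Gamma$.

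For a link $e$ of level $i$ and a string $\tau\in[T]^{n-i}$, define a set $S(e,\tau)$ of links of level $n$. If $i=n$, let $S(e,\emptyset)=\{e\}$. Otherwise $e$ is an input of exactly one gadget. Write $\tau=(\tau_1,\tau')$, and let $S(e,\tau)$ be the union of the sets $S(f,\tau')$ over the outputs $f$ in view $\tau_1$ of $e$.

The network $\mathcal N_3$ has a source $s_{e,\tau}$ and a paired terminal $t_{e,\tau}$ for each link $e$ of level $0$ and each $\tau\in[T]^n$. It has one further pair $s_*,t_*$. Its edges are as follows.

1. $(u_e,v_e)$ for each link $e$.
2. $(v_e,u_f)$ whenever $f$ is an output of a gadget and $e$ is an input of that gadget in the support of $f$.
3. $(s_{e,\tau},u_e)$, and $(s_{e,\tau},t_{e,\tau'})$ for all $\tau'\ne\tau$.
4. $(v_f,t_{e,\tau})$ for all $f\in S(e,\tau)$.
5. $(s_*,t_*)$, and $6\cdot2^M$ parallel edges from $s_*$ to $v_e$ for each link $e$ of level less than $n$.

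The number of edges is at most $C_0^n$, for an absolute constant $C_0$. We call the messages of the sources $s_{e,\tau}$, $\tau\in[T]^n$, the *bundle* of $e$.

**Claim 8.** *The assisted capacity of $\mathcal N_3$ is $1$. It is achieved using only EPR pairs between $s_*$ and its neighbours.*

*Proof.* Let $G=\mathbb F_3$ and $l=r$. Each link of level $0$ carries the sum of its bundle. Every gadget runs the code of Claim 6 with fresh resources. The network is fixed, so with probability $1-o(1)$ no gadget fails.

In that case $t_{e,\tau}$ works back from level $n$ to level $0$ and recovers the symbol on $e$. It then subtracts the other messages of the bundle, which it receives directly.

The source $s_*$ prepares all the GHZ states and distributes them by teleportation [22], at a cost of one EPR pair and two bits per qubit. A node $v_e$ takes part in at most $2^M$ conversions and needs $3b$ qubits for each. Every edge can carry $b$ bits, so the edges in item 5 suffice.

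The error bound holds for all values of the messages, so other alphabets can be embedded into powers of $\mathbb F_3$ with no asymptotic loss. Finally, fix the shared randomness. Lemma 1 gives the matching upper bound. ∎

**Claim 9.** *For every $G$, the network $\mathcal N_3$ has $C_G\le(3/4)^n$.*

*Proof.* Take a classical code. Fix its shared randomness and the message of $s_*$ so that the error probability does not increase. Let $Y_e$ be the symbol on the link $e$, and put
$$O(e,\tau)=(Y_f)_{f\in S(e,\tau)},\qquad J(e,\tau)=I\big(Y_e;O(e,\tau)\big).$$

Say that a walk in $\Gamma$ *ascends* when it moves towards level $0$, and *descends* when it moves away from it. Each $Y_e$ is a function of the bundles at the ends of the ascending walks from $e$.

Fix a gadget $\gamma$ of level $i$ and a string $\tau'\in[T]^{n-i}$. For an output $f$ of $\gamma$, consider the walks that leave $\gamma$ through $f$, descend to some gadget, leave that gadget through a different input, and ascend to level $0$. Let $N_f$ consist of the bundles at their ends. By induction on the level, the symbol on every link that descends from $f$ is a function of $(Y_f,N_f)$. In particular this holds for $O(f,\tau')$.

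These walks, and the ascending walks from $\gamma$ through its inputs, are non-backtracking and have length less than $4n$. Since the girth exceeds $8n$, two of them that leave $\gamma$ by different edges have different ends. So the input symbols $x_v$ of $\gamma$ and the variables $N_f$ are functions of disjoint sets of messages, and they are independent.

Also, $Y_f$ is a function of the inputs in the support of $f$. Thus Claim 7 applies with $O_f=O(f,\tau')$. By data processing, $I_f\le J(f,\tau')$.

Let $a(\varphi)$ be the average of $J(e,\tau)$ over all links $e$ of type $\varphi$ and all $\tau$. If $\varphi$ has length less than $n$, the links of type $\varphi$ are partitioned into the input sets of the gadgets of type $\varphi$. The links of type $(\varphi,f)$ are the outputs labelled $f$ of those gadgets, one for each gadget. Averaging Claim 7 over these gadgets and over $\tau'$ gives
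$$a(\varphi)\le\sum_{f\in\mathcal F}\lambda_f\,a(\varphi,f).$$
At level $n$ we have $a(\varphi)\le l$. Hence $a(\emptyset)\le(3/4)^nl$, and some link $e$ of level $0$ and some $\tau$ satisfy $J(e,\tau)\le(3/4)^nl$.

Let $X$ be the message of $s_{e,\tau}$, and let $X'$ be the rest of the bundle of $e$. Everything that $t_{e,\tau}$ receives is a function of $X'$ and $O(e,\tau)$. By the same girth argument, applied to walks from $e$, the variable $O(e,\tau)$ is a function of $Y_e$ and of the other bundles. For codes with vanishing error, Fano's inequality and data processing now give
$$r-o(r)\le I\big(X;O(e,\tau)\mid X'\big)\le I\big(X,X';O(e,\tau)\big)\le J(e,\tau)\le(3/4)^nl.\qquad∎$$

**Theorem 5.** *There is an absolute constant $c>0$ such that, for arbitrarily large $N$, some multiple-unicast network with $N$ edges has*
$$C_G\le N^{-c}\qquad\text{and}\qquad C_G^*=1$$
*for every $G$. The assisted capacity is achieved with EPR pairs between adjacent nodes. Conversely, every multiple-unicast network with $N$ edges has $C_G^*\le N\,C_G$.*

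*Proof.* Take $\mathcal N_3$ and $c=\ln(4/3)/\ln C_0$, and apply Claims 8 and 9. For the converse, if $C_G^*>0$ then every source has an outgoing edge. There are then at most $N$ sources, and Lemma 1 applies. ∎

## VII. Conclusion

The classical capacity of a sum-network was known to vary without bound from one characteristic to another. We have shown that, with shared entanglement and vanishing error, it varies by a factor of at most four. When only the sources are entangled, some variation remains. The same conversion between characteristics gives a gain of the optimal order $m$ in sum-networks with $m$ sources, and a gain polynomial in the network size for multiple unicast.

We do not know the best constant in Theorem 2. In particular, we do not know whether the capacity becomes exactly independent of the characteristic when all nodes are entangled. Our assisted codes have non-zero error, and we make no claim about assisted zero-error capacity. The exponent in Theorem 5 is very small, and its best value is open.
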